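\documentclass[letterpaper, 10 pt, conference]{IEEEtran}
\usepackage[margin=0.75in]{geometry}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Nested Markov realizations are minimal\\ up to a polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Positive Markov realizations and their series and parallel connections have a simple structure, but may need many more states than a minimal positive realization. We show that one level of nesting removes this loss up to a polynomial. Every strictly proper scalar discrete-time transfer function with a positive realization of dimension $N$ is a non-negative combination of products of blocks $1/((z^p-\alpha)^m-\beta)$, $\alpha,\beta\geq0$, of total degree at most $N^c$. The exponent $c$ is a large absolute constant, and nothing is assumed about the poles, the zeros or the size of the entries. We also show that $c\geq2$, and that without nesting the dimension is not bounded by any function of $N$, even for third-order systems.
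\end{abstract}

\section{Introduction}\label{sec:intro}
Linear systems with non-negative state-space matrices describe compartmental networks, age-structured populations and absorbing Markov chains. The transfer functions that have such a positive realization are known \cite{soittola,anderson,farina}. The smallest possible dimension $N^\star$ is much less understood \cite{tutorial}. It can far exceed the order of the transfer function, and deciding whether the two are equal is complete for the existential theory of the reals \cite{liu}.

For this reason, positive realizations are usually sought in a structured form. Taghavian and Sj\"olund \cite{source} minimize the dimension of realizations in Markov (companion) form by linear programming, and propose series and parallel connections of them for systems with several positive poles. They prove minimality for certain third-order systems. Their work raises a general question: is there a small family of blocks whose series and parallel connections realize \emph{every} positive system with a dimension controlled by $N^\star$? Without sign constraints, partial fractions provide such a family.

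The known general constructions do not answer this question, because their dimensions depend on numerical data such as residues and distances between poles. This applies to Soittola's construction \cite{soittola,berstel} and to the shifting method of \cite{cjm}. In continuous time, it applies to the feedback-Erlang representations of \cite{mocanu,horvath}, which are the closest to ours, and to the feedback Cox representations of \cite{peralta}. Bounds in terms of the number of states alone are known for acyclic and for symmetric generators \cite{cumani,hezhang}. They are also known when addition is replaced by a maximum, that is, for Boolean \cite{chrobak} and tropical \cite{almagor} automata with one letter.

In this paper, we answer the question for single-input-single-output systems. Markov blocks do not suffice: there are third-order systems with $N^\star\leq8$ that need arbitrarily large ones (Proposition~\ref{prop:third}). However, it is enough to nest one cyclic Markov block inside another. With these blocks, every strictly proper discrete-time transfer function that has a positive realization can be realized in dimension at most $(N^\star)^c$, where $c$ is an absolute constant (Theorem~\ref{thm:main}). To our knowledge, this is the first series--parallel normal form of polynomial size for all such systems. The proof also determines $N^\star$ up to a fixed power by a decomposition property of the impulse response (Corollary~\ref{cor:index}). These results are structural. The exponent we obtain is very large, and the blocks are built from a given positive realization, so we do not claim an algorithm that approximates $N^\star$ from the transfer function alone.

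Section~\ref{sec:prelim} collects the known results we use, and Section~\ref{sec:nested} defines nested Markov realizations. The upper bound is proved in Section~\ref{sec:small} and the lower bounds in Section~\ref{sec:third}. Section~\ref{sec:conc} concludes.

\section*{Notation}
Matrix inequalities hold element-wise, and $e_v$ is the $v$th unit vector. The constants in $O(\cdot)$ are absolute. We write $s=z-1$. The Markov parameters of a strictly proper rational function $G$ are indexed from zero, $G(z)=\sum_{t\geq0}g_tz^{-t-1}$, and $\nabla g_t=g_{t+1}-g_t$. We let $\langle\Phi,G\rangle$ be the sum of the residues of $\Phi G$ at the poles of $G$, so that $\nabla^jg_t=\langle z^ts^j,G\rangle$. The \emph{Poisson transform} of $G$ is
$$
\tilde g(u)=\langle e^{us},G\rangle=e^{-u}\sum\nolimits_{t\geq0}g_tu^t/t!,
$$
and its Laplace transform is $G(1+s)$. Finally,
$$
\mathcal S_M=\{z\in\mathbb C\mid |1-z|\leq M(1-|z|)\}.
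$$
If $\lambda\in\mathcal S_M$ and $q\in\mathbb N$, then $\lambda^q\in\mathcal S_M$, since $|1-\lambda^q|\leq|1-\lambda|\sum_{j<q}|\lambda|^j$.

\section{Preliminaries}\label{sec:prelim}
Consider a scalar discrete-time transfer function
\begin{equation}\label{eqn:H}
H(z)=C(zI-A)^{-1}B,\qquad h_t=CA^tB.
\end{equation}
The realization is \emph{positive} if $A,B,C\geq0$. The upper bound needs only the following assumption.

\begin{assumption}\label{ass:H}
$H$ is non-zero and has a positive realization. The least dimension of such a realization is $N^\star$.
\end{assumption}

We regard $[A]_{ij}$ as the weight of an edge from state $j$ to state $i$. Then $h_t$ is the total weight of the walks of length $t$ from the input to the output. We use three known inequalities.

First, let $N\geq3$. Every eigenvalue $\mu$ of a non-negative matrix of size at most $N$ and spectral radius at most $1$ satisfies \cite{dd,kellogg}
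\begin{equation}\label{eqn:DD}
\re\mu+|\im\mu|\tan(\pi/N)\leq1.
\end{equation}

Second, if $f$ is the density of the absorption time of a continuous-time Markov chain with $N$ transient states, then $f(u)/u^{N-1}$ is non-increasing on $u>0$. This is the \emph{steepest increase} theorem of O'Cinneide and Yao \cite{ocinneide,yao}; see also \cite{moment}. We need it in the following form. Let $X$ be a Metzler matrix (one with non-negative off-diagonal entries) of size at most $N$, with eigenvalues in the closed left half-plane. If $B,C\geq0$, then $f(u)=Ce^{uX}B$ satisfies
\begin{equation}\label{eqn:yao}
f(u)\leq(u/t)^Nf(t),\qquad u\geq t>0.
\end{equation}
To see this, put $x=(\varepsilon I-X)^{-1}B\geq0$ for $\varepsilon>0$. Delete the states with $x_i=0$, which do not affect $f$, and conjugate by $\operatorname{diag}(x)$. This exhibits $e^{-\varepsilon u}f(u)$ as a multiple of an absorption density. Now let $\varepsilon\to0$.

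Third, we use A.~A.~Markov's inequality \cite{borwein}. If a real polynomial of degree at most $J$ is bounded in modulus by $F$ on an interval of length $l$, then its derivative is bounded there by $2J^2F/l$.

\section{Nested Markov realizations}\label{sec:nested}
The function $1/(z^p-\alpha)$ with $\alpha\geq0$ has a positive Markov realization of dimension $p$, whose graph is a cycle. Take the Markov realization of $1/(z^m-\beta)$ and replace each of its $m$ delays by such a cycle. The result is a positive realization of dimension $pm$ of $1/D(z)$, where
\begin{equation}\label{eqn:block}
D(z)=(z^p-\alpha)^m-\beta,\quad \alpha,\beta\geq0,\quad p,m\in\mathbb N.
\end{equation}
We call the polynomials (\ref{eqn:block}) \emph{blocks}. The \emph{radius} of $D$ is its root $(\alpha+\beta^{1/m})^{1/p}$. It bounds the moduli of all the roots of $D$ and of $z^p-\alpha$.

\begin{definition}
A nested Markov realization of $H$ is an expansion
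\begin{equation}\label{eqn:expansion}
H(z)=\sum_i\frac{w_i}{\prod_jD_{ij}(z)},\qquad w_i\geq0,
\end{equation}
in which each denominator is a non-empty product of blocks. Its dimension is $\sum_{i,j}\deg D_{ij}$. The least such dimension is $N^\circ$.
\end{definition}

Series and parallel connections turn (\ref{eqn:expansion}) into a positive realization of the same dimension, so $N^\star\leq N^\circ$. Once the denominators are chosen, finding the weights is a linear program. The form (\ref{eqn:expansion}) is preserved by sums, by multiplication with $1/z$, and by the substitutions $z\to z^q$ and $z\to z/\rho$ for $q\in\mathbb N$, $\rho>0$.

The next lemma places a given pole in a block of small degree and small radius.

\begin{lemma}\label{lem:block}
Let $M\in\mathbb N$. Every $\lambda\in\mathcal S_M\setminus\{1\}$ is a root of a block of degree at most $26M$ and radius at most $1-|1-\lambda|/(4M)$. If $\re\lambda\geq0$, one can take $p=1$.
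\end{lemma}
\begin{proof}
Let $p=2$ if $\lambda\neq0$ and $|\arg\lambda|>2\pi/3$, and let $p=1$ otherwise. Put $\mu=\lambda^p\in\mathcal S_M$ and $r=(1+|\mu|)/2$. Since $r^{1/p}\leq1-(1-|\lambda|)/4$, it suffices to find $\alpha\geq0$ and $m\leq13M$ with $\alpha+|\mu-\alpha|\leq r$ and $\beta:=(\mu-\alpha)^m\geq0$.

If $\mu\geq0$, take $\alpha=\mu$ and $m=1$. Otherwise we may assume, by conjugation, that $\theta=\arg\mu\in(0,2\pi/3]$. Let $\gamma_\mu>\gamma_r$ be the angles at $\mu$ and $r$ of the triangle with vertices $0,r,\mu$. Let $\alpha$ run from $0$ to the point of $(0,r)$ equidistant from $\mu$ and $r$. Then $\alpha+|\mu-\alpha|\leq r$, and $\arg(\mu-\alpha)$ runs from $\theta$ to $\pi-2\gamma_r$. This interval has length $\gamma_\mu-\gamma_r$, and Mollweide's formula gives
$$
\sin\frac{\gamma_\mu-\gamma_r}{2}=\frac{r-|\mu|}{|r-\mu|}\cos\frac\theta2\geq\frac{1-|\mu|}{4|1-\mu|}\geq\frac1{4M}.
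$$
So the interval contains a multiple of $2\pi/m$ for $m=13M$.
\end{proof}

\section{Systems that admit small nested Markov realizations}\label{sec:small}
We first realize sequences that vary slowly on a logarithmic time scale, and give a criterion for this property. We then show that every positive system splits into few such sequences, placed on arithmetic progressions.

\subsection{Tame sequences}
\begin{definition}
Let $M\geq100$ be an integer. A real strictly proper $G$, or its sequence $g$, is $M$-tame if it has order at most $M$, its poles lie in $\mathcal S_M$, and
\begin{equation}\label{eqn:tame}
g_t>0,\qquad|\nabla^jg_t|\leq j!\,(M/t)^jg_t
\end{equation}
for all integers $t\geq M$ and $j\geq1$.
\end{definition}

An $M$-tame sequence is also $M'$-tame for all $M'\geq M$. Its first $M$ terms may be negative.

\begin{lemma}\label{lem:sub}
If $g$ is $M$-tame and $0\leq r<q$, then $(g_{qi+r})_{i\geq0}$ is $3M$-tame.
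\end{lemma}
\begin{proof}
The order does not increase, and the new poles are $q$th powers of old ones. Let $i\geq M$ and $t=qi+r$. The $j$th difference of the subsequence at $i$ is a sum of $q^j$ terms $\nabla^jg_u$ with $t\leq u\leq t+qj$. For these $u$, (\ref{eqn:tame}) gives $g_u\leq(1+M/t)^{qj}g_t\leq e^jg_t$. Hence the sum has modulus at most $j!(eqM/t)^jg_t\leq j!(3M/i)^jg_t$.
\end{proof}

The following construction refines the Erlang tails of \cite{mocanu,horvath}. It uses first-order blocks on many time scales, and skips the scales on which the system does not change. The skipping makes the dimension independent of the numerical data.

\begin{proposition}\label{prop:tame}
If $g$ is $M$-tame, then $(g_{M+t})_{t\geq0}$ has a nested Markov realization of dimension $M^{O(1)}$. If all poles of $G$ have non-negative real parts, its blocks can be chosen with $p=1$.
\end{proposition}
\begin{proof}
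\emph{The expansion.} Let $D_1,\dots,D_L$ be blocks, put $\Pi_k=D_1\cdots D_k$, and suppose that $\Pi_LG$ is a polynomial. Pair the telescoping identity
$$
\frac{1-\Pi_L(\zeta)/\Pi_L(z)}{z-\zeta}=\sum_{k=1}^L\frac{\Pi_{k-1}(\zeta)}{\Pi_k(z)}\,\frac{D_k(z)-D_k(\zeta)}{z-\zeta}
$$
with $G(\zeta)$. Writing $p,m,\alpha,\beta$ for the parameters of $D_k$, we obtain
\begin{align}
G(z)&=\sum_{k=1}^L\sum_{a=0}^{p-1}\sum_{b=0}^{m-1}w_{kab}\frac{z^{p-1-a}(z^p-\alpha)^{m-1-b}}{\Pi_k(z)},\label{eqn:newton}\\
w_{kab}&=\langle\Pi_{k-1}z^a(z^p-\alpha)^b,G\rangle.\nonumber
\end{align}
The fraction in (\ref{eqn:newton}) equals
$$
\frac{1}{\Pi_{k-1}z^{a+1}(z^p-\alpha)^b}\Big(1+\frac\alpha{z^p-\alpha}\Big)\Big(1+\frac\beta{D_k}\Big),
$$
which has the form (\ref{eqn:expansion}) with dimension $O(\deg\Pi_L)$. Our list will start with more than $M$ copies of $z$. The first $M$ terms of (\ref{eqn:newton}) are then $g_tz^{-t-1}$, $t<M$, and in all the others $z^M$ can be cancelled from $\Pi_{k-1}$. So it suffices to find a list of total degree $M^{O(1)}$ whose weights after the first $M$ are non-negative.

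\emph{The list.} Let $\lambda_1,\dots,\lambda_n$ be the poles other than $1$, with multiplicity, ordered so that $T_i=1/|1-\lambda_i|$ is non-decreasing. Let $R_i$ be the block that Lemma~\ref{lem:block} gives for $\lambda_i$. For $0\leq i\leq n$, let $G_i$ be the strictly proper part of $R_1\cdots R_iG$, and put $a_{ij}=\langle s^j,G_i\rangle$. The function
\begin{equation}\label{eqn:polygon}
\tau\mapsto\max_{0\leq j<M}|a_{ij}|\tau^j,\qquad\tau>0,
\end{equation}
is piecewise monomial with fewer than $M$ breakpoints. Call these breakpoints and the numbers $T_i$ \emph{critical}. Put $K=M^9$ and
$$
\mathcal L=\{1\}\cup\{\lceil T/K^2\rceil\mid T\text{ critical}\},\qquad|\mathcal L|\leq2M^2.
$$
A \emph{step of length $\ell$} is the block $z-1+1/\ell=(1+\ell s)/\ell$. For each $\ell\in\mathcal L$ in increasing order, append $K^3$ steps of length $\ell$, and then all $R_i$ with $\lceil T_i/K^2\rceil=\ell$. Finish with $M$ copies of $z-1$. Then $\Pi_LG$ is a polynomial and $\deg\Pi_L\leq M^{30}$.

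Each weight after the first $M$ is a positive multiple of $\langle s^kPQ,G\rangle$. Here $P=\prod_\nu(1+\ell_\nu s)$ collects the steps made so far. The real polynomial $Q=\prod_\nu(1+\theta_\nu s)$ collects the blocks $R_i$ passed so far and possibly a factor $z^a(z^p-\alpha)^b$ of the next one. The exponent $k$ is positive only in the final part of the list. Let $t=\sum_\nu\ell_\nu\geq M$, and let $\ell$ be the length of the last step in $P$.

Let $Y$ be the strictly proper part of $QG$. If $\ell\geq2$, then $Q$ cancels every pole with $T_i\leq(\ell-1)K^2$, so the poles of $Y$ satisfy $|s|\leq\sigma:=2/(\ell K^2)$. In this case, for all $u\geq0$ and $\Omega\geq2M\sigma$,
\begin{equation}\label{eqn:rec}
\sup_{j\geq0}\Omega^{-j}|\nabla^jy_u|=\max_{0\leq j<M}\Omega^{-j}|\nabla^jy_u|.
\end{equation}
Indeed, $y$ is annihilated by a product of $M$ factors $\nabla-s_\nu$ with $|s_\nu|\leq\sigma$, and $(1+\sigma/\Omega)^M-1<1$. We distinguish three cases.

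\emph{Case 1: $k=0$, and $\ell=1$ or $t\geq K\ell$.} We have $\deg Q\leq26M^2$. Each $R_i$ is preceded by $K^3$ steps of length at least $T_i/K^2$, so Lemma~\ref{lem:block} gives $|\theta_\nu|\leq4Mt/K$. Put $\Omega_0=27M^3/t$. By (\ref{eqn:tame}), $|\nabla^jg_t|\leq\Omega_0^jg_t$ for $j\leq27M^2$. Moreover, $\Omega_0\sum_\nu|\theta_\nu|\leq2808/M^3<0.01$. Expanding $Q$ therefore gives
$$
y_t>0,\qquad|\nabla^jy_t|\leq2\Omega_0^jy_t\quad(j<M).
$$
If $\ell=1$, then $P=z^t$ and $\langle PQ,G\rangle=y_t>0$.

If $\ell\geq2$, put $\Omega=\max(\Omega_0,2M\sigma)$. By (\ref{eqn:rec}), $|\nabla^jy_t|\leq2\Omega^jy_t$ for all $j$. Since $K\ell\leq t\leq2M^2K^3\ell$, we have
$$
\ell t\Omega^2\leq\max(729M^6,32M^4)/K\leq10^{-3},
$$
and in particular $\ell\Omega\leq0.04$. Consider the submultiplicative norm $\|\sum_jc_js^j\|=\sum_j|c_j|\Omega^j$. The function $(1+\ell_\nu s)z^{-\ell_\nu}$ has derivative $-\ell_\nu(\ell_\nu-1)sz^{-\ell_\nu-1}$, so its distance from $1$ in this norm is at most $\ell_\nu^2\Omega^2$. Hence $\|Pz^{-t}-1\|\leq e^{\ell t\Omega^2}-1<0.01$, and
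$$
\langle PQ,G\rangle=\langle z^t\cdot Pz^{-t},Y\rangle\geq0.98\,y_t>0.
$$

\emph{Case 2: $k=0$, $\ell\geq2$ and $t<K\ell$.} Fewer than $K$ steps of length $\ell$ have been made. Let $\ell'$ precede $\ell$ in $\mathcal L$, and let $P'$ collect all steps of length at most $\ell'$. Then $Y$ is a positive multiple of some $G_i$, and $\langle P',G_i\rangle>0$ by Case~1. Write $a_j=a_{ij}$, and let $c_j$ be the coefficient of $s^j$ in either $P$ or $P'$. These coefficients are elementary symmetric functions of the step lengths, so
\begin{equation}\label{eqn:ratios}
\begin{aligned}
c_{j+1}&\leq tc_j\leq K\ell c_j&&(j\geq0),\\
c_{j+1}&\geq\frac{(K^3-j)\ell'}{j+1}c_j\geq\frac{K^3\ell'}{2M}c_j&&(j<M).
\end{aligned}
\end{equation}
Put $\tau_-=K^2\ell'$ and $\tau_+=K^2\ell/(4M)=1/(2M\sigma)$. Since $K^3\ell'\leq t<K\ell$, we have $\tau_-<\tau_+$. No critical number lies in $(\tau_-,\tau_+]$. So one index $d$ attains the maximum (\ref{eqn:polygon}) throughout $[\tau_-,\tau_+]$. By (\ref{eqn:rec}), $|a_j|\tau^j\leq|a_d|\tau^d$ holds there for all $j\geq0$, and $a_d\neq0$. Using $\tau_+$ for $j>d$ and $\tau_-$ for $j<d$, we get
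$$
|a_j|c_j\leq(4M/K)^{|j-d|}|a_d|c_d.
$$
Thus $\sum_ja_jc_j$ has the sign of $a_d$ for both $P'$ and $P$. It follows that $\langle P,G_i\rangle>0$.

\emph{Case 3: $k>0$.} Now $Y$ is a positive multiple of $G_n$, whose only pole is $1$, and $\langle P,G_n\rangle>0$ by Case~1. Write $a_j=a_{nj}$, and let $d<M$ be the largest index with $a_d\neq0$. No breakpoint exceeds $K^2\ell$, so $d$ attains the maximum (\ref{eqn:polygon}) at $\tau=K^2\ell$. The second line of (\ref{eqn:ratios}) holds with $\ell$ in place of $\ell'$. As in Case~2, $\langle s^kP,G_n\rangle=\sum_{j=k}^da_jc_{j-k}$ has the sign of $a_d$ for $0\leq k\leq d$. Taking $k=0$ shows that this sign is positive. For $k>d$ the weight is zero.
\end{proof}

\subsection{A criterion for tameness}
Inequality (\ref{eqn:yao}) is a one-sided bound in continuous time. We now convert such bounds into the two-sided discrete bounds (\ref{eqn:tame}). The first lemma is a standard estimate of Bernstein--Walsh type.

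\begin{lemma}\label{lem:growth}
Let $G$ be strictly proper of order at most $M$, let $t>0$, and suppose that $|\tilde g(u)|\leq Fe^{Mu/t}$ for $u\geq0$. If $z$ is at distance at least $d>0$ from all poles and $\xi=|s|+3M/t$, then
$$
|G(z)|\leq Ft\,\big(2\xi t(1+\xi/d)\big)^M.
$$
\end{lemma}
\begin{proof}
By the Laplace integral, $|G|\leq Ft$ on the closed disc with center $z_0=1+3M/t$ and radius $\tau=M/t$. For each pole $\lambda$, counted with multiplicity, multiply $G$ by
$$
b_\lambda(z)=\frac{\tau(z-\lambda)}{\tau^2-\overline{(\lambda-z_0)}(z-z_0)}.
$$
This factor has modulus $1$ on the boundary of the disc, and its pole lies inside. The maximum principle gives $|G(z)|\leq Ft\prod_\lambda|b_\lambda(z)|^{-1}$ outside the disc. Since $\tau\leq\xi$, $|z-z_0|\leq\xi$ and $\tau\leq|\lambda-z_0|\leq|z-\lambda|+\xi$, we have $|b_\lambda(z)|^{-1}\leq(2\xi/\tau)(1+\xi/d)$.
\end{proof}

\begin{lemma}\label{lem:criterion}
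Let $M\geq100$ be an integer, and let $G$ be real and strictly proper, of order at most $M$, with poles in $\mathcal S_M$. Suppose that for every $t\geq M$ we have $\tilde g(t)>0$ and
\begin{equation}\label{eqn:crit}
|\tilde g(u)|\leq\begin{cases}e^M\tilde g(t),&0\leq u\leq t,\\3(u/t)^M\tilde g(t),&u\geq t.\end{cases}
\end{equation}
Then $G$ is $M^{20}$-tame.
\end{lemma}
\begin{proof}
Fix an integer $t\geq M^{20}$ and normalize $\tilde g(t)=1$. Put $J=M^2$ and $x=t|s|$.

\emph{A rough bound.} The convex curve $\Gamma$ defined by $|s|+2M|z|=2M(1+1/t)$ encloses $\mathcal S_M$. On $\Gamma$, both $|z^t|$ and $|e^{ts}|$ are at most $e^{t(|z|-1)}=e^{1-x/(2M)}$. The function $|s|+M|z|-M$ is $(M+1)$-Lipschitz. It is non-positive on $\mathcal S_M$ and equals $|s|/2+M/t\geq\xi/3$ on $\Gamma$. So Lemma~\ref{lem:growth} applies on $\Gamma$ with $F=e^M$ and $d=\xi/(4M)$, and gives
\begin{align*}
|G(z)|&\leq te^M\big(10M(x+3M)\big)^M\\
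&\leq2t(80eM^3)^Me^{x/(8M)}.
\end{align*}
Here we used $y\leq e^y$ with $y=(x+3M)/(8M^2)$. By convexity, the part of $\Gamma$ in $|s|\leq r$ has length at most $2\pi r$. Hence $\int_\Gamma te^{-x/(8M)}|dz|\leq16\pi M$. Also $x^j\leq j!(4M)^je^{x/(4M)}$ and $16eM(80eM^3)^M\leq2^J$. Therefore, every entire $\Phi$ with $|\Phi|\leq|s|^je^{1-x/(2M)}$ on $\Gamma$ satisfies
\begin{equation}\label{eqn:rough}
|\langle\Phi,G\rangle|\leq2^Jj!\,(4M/t)^j.
\end{equation}

\emph{Removing the factor $2^J$.} The choice $\Phi=s^je^{ts}$ in (\ref{eqn:rough}) bounds $\tilde g^{(j)}(t)$. So on $[t,t+t/(8M)]$, the function $\tilde g$ differs by at most $1$ from its Taylor polynomial of degree $J$ at $t$. By (\ref{eqn:crit}), this polynomial is bounded by $5$ there. We apply Markov's inequality $j$ times for $j\leq J$, and use (\ref{eqn:rough}) for $j>J$. With $W=16M^5$, this gives
\begin{equation}\label{eqn:fine}
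|\tilde g^{(j)}(t)|\leq5\,j!\,(W/t)^j,\qquad j\geq0.
\end{equation}

\emph{Returning to discrete time.} Write $z^te^{-ts}=\sum_iE_is^i$, where $E_0=1$. As $|(1+s)e^{-s}|\leq e^{|s|^2/2}$, Cauchy's estimate gives $|E_i|\leq2t^{i/2}$. Consequently, on $\Gamma$,
$$
\Big|z^t-e^{ts}\sum_{i<J}E_is^i\Big|\leq5(2\sqrt t\,|s|)^Je^{1-x/(2M)}.
$$
For $\sqrt t\,|s|\leq1/2$ this follows by summing the tail of the series, and otherwise by bounding each term on the left. Multiplying by $s^j$ and using (\ref{eqn:rough}), we see that $\nabla^jg_t$ differs from $\sum_{i<J}E_i\tilde g^{(i+j)}(t)$ by at most $5(4\sqrt t)^J(J+j)!(4M/t)^{J+j}$. Now use (\ref{eqn:fine}) and the bound $(i+j)!\leq2^{i+j}J^ij!$ for $i\leq J$ to get
$$
|\nabla^jg_t-\tilde g^{(j)}(t)|\leq10\,j!\Big(\frac{2W}t\Big)^j\sum_{i=1}^J\Big(\frac{2WJ}{\sqrt t}\Big)^i.
$$
Since $2WJ/\sqrt t\leq32/M^3$, the right side is at most $\frac12j!(2W/t)^j$. Hence $g_t\geq1/2$, and $|\nabla^jg_t|\leq j!(24W/t)^jg_t$ for $j\geq1$.
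\end{proof}

\subsection{Rooted systems}
\begin{definition}
Let $N\geq3$. A positive realization of $H\neq0$, of dimension at most $N$ and spectral radius at most $1$, is $N$-rooted if it has a state $v$ such that:
\begin{itemize}
\item[1.] Every walk from the input to the output visits $v$.
\item[2.] $[A]_{vv}\geq1/N$.
\item[3.] The function $\varphi(u)=[e^{u(A-I)}]_{vv}$ satisfies $\int_0^T\varphi\geq T/N$ for all $T>0$.
\end{itemize}
\end{definition}

A rooted system may have poles near roots of unity of many different orders, whose least common multiple is not polynomial in $N$. We therefore cannot remove all oscillations by sampling with one period. Instead, we show that they are small relative to the non-oscillating part, and give each order its own share of that part.

\begin{proposition}\label{prop:rooted}
If $H$ has an $N$-rooted realization, there are $N^{O(1)}$-tame sequences $g^{q,r}$, $0\leq r<q\leq2N$, such that
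\begin{equation}\label{eqn:split}
h_t=\sum_{q=1}^{2N}g^{q,\,t\bmod q}_{\lfloor t/q\rfloor},\qquad t\geq0.
\end{equation}
\end{proposition}
\begin{proof}
Let $f(u)=Ce^{u(A-I)}B$ be the Poisson transform of $H$. It is positive for $u>0$ and satisfies (\ref{eqn:yao}). Put $U(z)=[(zI-A)^{-1}]_{vv}$. Cutting walks at their first and last visits to $v$ gives
\begin{equation}\label{eqn:factor}
\begin{gathered}
e_v^T(zI-A)^{-1}B=UV_1,\quad C(zI-A)^{-1}e_v=V_2U,\\
H=V_2UV_1,
\end{gathered}
\end{equation}
where $V_1,V_2$ are power series in $1/z$ with non-negative coefficients.

\emph{The function $f$ cannot decrease much.} By (\ref{eqn:factor}), $f$ is the convolution of $\varphi$ with a non-negative measure on $[0,\infty)$. We have $\varphi\leq1$, because a diagonal entry of a non-negative matrix is at most its spectral radius. Condition~3 and (\ref{eqn:yao}) then give $t\leq\int_t^{2Nt}\varphi\leq(2N)^{N+1}t\varphi(t)$. Thus $(2N)^{-N-1}\leq\varphi\leq1$, and
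\begin{equation}\label{eqn:mono}
f(u)\leq(2N)^{N+1}f(t),\qquad0\leq u\leq t.
\end{equation}

\emph{Oscillations are small.} Let $\mathcal W$ be the set of roots of unity of order at most $2N$. For $\omega\in\mathcal W$, put $f_\omega(u)=Ce^{u(\bar\omega A-I)}B$. Let
$$
\kappa=2/N^3,\quad X=A-I-\kappa e_ve_v^T,\quad\psi(u)=Ce^{uX}B.
$$
If $\omega\neq1$, then $[A]_{vv}(1-\re\omega)\geq\kappa$. So the entries of $X$ bound the moduli of the off-diagonal entries of $\bar\omega A-I$ and the real parts of its diagonal entries. The Lie product formula gives $|f_\omega|\leq\psi\leq f$.

By (\ref{eqn:factor}) and the Sherman--Morrison formula, $\psi$ is the Poisson transform of $H/(1+\kappa U)$. In other words, $f=\psi+\kappa\,\psi*\varphi$. Inequality (\ref{eqn:yao}) applies to $X$, and gives $\psi(u-w)\geq\psi(u)/4$ for $0\leq w\leq u/N$. Condition~3 now yields $f(u)\geq\kappa u\psi(u)/(4N^2)$. Hence
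\begin{equation}\label{eqn:osc}
|f_\omega(u)|\leq\min(1,2N^5/u)f(u),\qquad\omega\neq1.
\end{equation}

\emph{Locating the poles.} For every pole $\lambda$ there is $\omega'\in\mathcal W$ with
\begin{equation}\label{eqn:near}
|\lambda-\omega'|\leq3N(1-|\lambda|).
\end{equation}
This is clear for $\lambda=0$. Otherwise, Dirichlet's approximation theorem gives $q\leq2N$ with $\theta:=|\arg\lambda^q|\leq\gamma:=\pi/N$. Applied to $A^q$, inequality (\ref{eqn:DD}) reads $|\lambda|^q\cos(\gamma-\theta)\leq\cos\gamma$. Therefore
\begin{align*}
q(1-|\lambda|)&\geq1-|\lambda|^q\geq\cos(\gamma-\theta)-\cos\gamma\\
&\geq2\sin(\gamma/2)\sin(\theta/2)\geq\theta/(2N).
\end{align*}
Some $q$th root of unity makes the angle $\theta/q$ with $\lambda$, and (\ref{eqn:near}) follows.

\emph{Separating the poles.} Distinct points of $\mathcal W$ are at least $1/N^2$ apart. As there are at most $N$ poles, we can choose $\delta\in[1/(8N^2),1/(4N^2)]$ such that the distance from each pole to $\mathcal W$ differs from $\delta$ by at least $1/(32N^3)$. For $\omega\in\mathcal W\setminus\{1\}$, let $H_\omega$ be the sum of the principal parts of $H$ in $|z-\omega|<\delta$. Let $H_1=H-\sum_{\omega\neq1}H_\omega$, and put $G_\omega(z)=\omega H_\omega(\omega z)$ for all $\omega\in\mathcal W$.

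The poles of $G_\omega$ lie in $\mathcal S_{48N^3}$. Indeed, let $\lambda$ be a pole of $H_\omega$ and take $\omega'$ from (\ref{eqn:near}). If $\omega'=\omega$, we are done. Otherwise $|\lambda-\omega'|\geq\delta$, and so $|\lambda-\omega|\leq2\leq(6N/\delta)(1-|\lambda|)$.

Put $\eta=1/(256N^4)$. Each pole $\lambda$ of $H-H_\omega$ satisfies $\re(\bar\omega\lambda)\leq1-\delta^2/2\leq1-2\eta$, and is at least $2\eta$ away from the poles of $H_\omega$. Take the union of the discs of radius $\eta$ around the poles of $H-H_\omega$. Its boundary has length at most $2\pi N\eta$ and stays at distance at least $\eta$ from all poles of $H$. By (\ref{eqn:yao}), (\ref{eqn:mono}) and Lemma~\ref{lem:growth} with $t=1$, we have $|H|\leq N^{O(N)}f(1)$ on this boundary. Integrating $e^{u(\bar\omega z-1)}H(z)$ along it gives
\begin{equation}\label{eqn:error}
|f_\omega(u)-\tilde g_\omega(u)|\leq N^{O(N)}e^{-\eta u}f(1),\qquad u\geq0.
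\end{equation}

\emph{Sharing the main part.} For $0\leq r<q\leq2N$, define
$$
Y_{q,r}=\frac{G_1}{2N}+\sum_{\omega\neq1\text{ of order }q}\omega^rG_\omega.
$$
This function is real and has order at most $N$. By (\ref{eqn:osc}) and (\ref{eqn:error}), its Poisson transform $\tilde y$ satisfies
\begin{align*}
|2N\tilde y(u)-f(u)|\leq{}&4N^2\min(1,2N^5/u)f(u)\\
&+N^{O(N)}e^{-\eta u}f(1).
\end{align*}
Let $M$ be a sufficiently large fixed power of $N$. By (\ref{eqn:mono}), the right side is at most $f(u)/2$ for $u\geq M$. Likewise, $|2N\tilde y(u)|\leq e^Mf(t)/2$ whenever $u\leq t$ and $t\geq M$. Together with (\ref{eqn:yao}), these bounds give the hypotheses of Lemma~\ref{lem:criterion}. So $Y_{q,r}$ is $M^{20}$-tame.

The $t$th Markov parameter of $H_\omega$ is $\omega^t$ times that of $G_\omega$. Hence $h_t$ is the sum over $q$ of the $t$th Markov parameters of $Y_{q,\,t\bmod q}$. Let $g^{q,r}_i$ be the $(qi+r)$th Markov parameter of $Y_{q,r}$. Then (\ref{eqn:split}) holds, and $g^{q,r}$ is $3M^{20}$-tame by Lemma~\ref{lem:sub}.
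\end{proof}

\subsection{General positive systems}
\begin{definition}
A thread of size $L$ is a sequence that equals $\rho^ig_{M+i}$ at the times $t_0+qi$, $i\geq0$, and vanishes at all other times. Here $\rho>0$, $1\leq q\leq t_0\leq L$, and $g$ is $M$-tame for some $M\leq L$. We let $L^\star$ be the least integer $L\geq2$ such that $h$ is the sum of at most $L$ threads of size $L$ and a non-negative sequence supported in $[0,L]$.
\end{definition}

We can now prove the main result. The proof repeatedly removes the walks through one dominant state, an idea familiar from powers of tropical matrices \cite{nachtigall}.

\begin{theorem}\label{thm:main}
There is an absolute constant $c$ such that every transfer function (\ref{eqn:H}) satisfying Assumption~\ref{ass:H} has a nested Markov realization, and
$$
N^\star\leq N^\circ\leq(N^\star)^c.
$$
\end{theorem}
\begin{proof}
The case $N^\star=1$ is immediate, so let $N=N^\star\geq2$. We show that
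\begin{equation}\label{eqn:two}
N^\circ\leq(L^\star)^{O(1)},\qquad L^\star\leq N^{O(1)}.
\end{equation}

A thread has the transfer function $\rho^{-1}z^{q-1-t_0}Z(z^q/\rho)$, where $Z$ is the transfer function of $(g_{M+i})_{i\geq0}$. By Proposition~\ref{prop:tame}, a thread of size $L$ thus has a nested Markov realization of dimension $L^{O(1)}$. So does a non-negative sequence supported in $[0,L]$. This proves the first inequality.

For the second, let $(A,B,C)$ be a positive realization of dimension at most $N$. If $A$ is nilpotent, its Markov parameters are supported in $[0,N]$. Otherwise we rescale $A$ to have spectral radius $1$. This preserves threads and their sizes. Some strongly connected component of $A$ then has spectral radius $1$. By the Perron--Frobenius theorem, it is diagonally similar to a stochastic matrix $S$. Choose a state $v$ whose stationary probability under $S$ is at least $1/N$, and note that $[A^j]_{vv}=[S^j]_{vv}$ for all $j$.

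The expected time that a Markov chain spends at $v$ up to a given horizon is largest when it starts at $v$. Comparison with the stationary start gives $\sum_{j=0}^{2N-1}[A^j]_{vv}\geq2$. Hence there is $p\in[1,2N)$ with $[A^p]_{vv}\geq1/(2N)$. The same comparison for the generator $S^p-I$ gives
$$
\int_0^T[e^{u(A^p-I)}]_{vv}\,du\geq T/N,\qquad T>0.
$$

Write $h=h'+h''$, where $h'$ is realized by deleting $v$, and $h''$ counts the walks that visit $v$. Let $A_0$ be $A$ with its $v$th column set to zero. Cutting at the first visit to $v$, we get
$$
h''_t=\sum_{\sigma+\tau=t}(CA^\sigma e_v)(e_v^TA_0^\tau B).
$$
For $0\leq a,b<p$, let $k^{ab}$ be the sequence of Markov parameters of the system with the matrices
\begin{equation}\label{eqn:double}
\begin{bmatrix}A_0^p&0\\e_ve_v^T&A^p\end{bmatrix},\quad
\begin{bmatrix}A_0^bB\\0\end{bmatrix},\quad
\begin{bmatrix}0&CA^a\end{bmatrix}.
\end{equation}
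Sorting $\sigma$ and $\tau$ by their remainders $a$ and $b$ modulo $p$, we see that $h''$ is the sum over $a,b$ of the sequences that place $k^{ab}_j$ at time $p(j-1)+a+b$, $j\geq1$. Unless $k^{ab}=0$, the system (\ref{eqn:double}) is $2N$-rooted at the second copy of $v$. Proposition~\ref{prop:rooted} splits $k^{ab}$ into $M$-tame sequences $g^{q,r}$ with $q\leq4N$ and $M=N^{O(1)}$.

Put $j_0=4NM$. The terms $k^{ab}_j$ with $j<j_0$ are non-negative and are placed at times at most $N^{O(1)}$. The indices $j=qi+r\geq j_0$ are those with $i\geq i_0:=\lceil(j_0-r)/q\rceil$, and $M\leq i_0\leq j_0$. So $g^{q,r}$ is $i_0$-tame. Its terms with $i\geq i_0$ are placed with spacing $pq$, starting at time $p(qi_0+r-1)+a+b\geq pq$. They form a thread of size $N^{O(1)}$.

Thus $h''$ is the sum of $O(N^4)$ such threads and a non-negative sequence supported in $[0,N^{O(1)}]$. We repeat the argument with $h'$, which has one state fewer. After at most $N$ rounds we obtain the second inequality in (\ref{eqn:two}).
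\end{proof}

The number $L^\star$ is defined from the impulse response, without reference to non-negative matrices. The proof shows that it determines $N^\star$ up to a fixed power.

\begin{corollary}\label{cor:index}
Under Assumption~\ref{ass:H}, if $N^\star\geq2$, then $N^\star\leq(L^\star)^{O(1)}$ and $L^\star\leq(N^\star)^{O(1)}$.
\end{corollary}
\begin{proof}
Combine (\ref{eqn:two}) with $N^\star\leq N^\circ$.
\end{proof}

Consider expressions built from a variable $x$ and non-negative constants by sums, products and the feedback operation $y^*=1/(1-y)$. Soittola's construction shows that two levels of stars suffice for all positive systems \cite{soittola,berstel}. We obtain this with polynomial length, counting each constant as one symbol.

\begin{corollary}
Under Assumption~\ref{ass:H}, $H(1/x)$ has such an expression with at most two levels of stars and length $O((N^\star)^c)$.
\end{corollary}
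\begin{proof}
Use Theorem~\ref{thm:main} and $1/D(1/x)=y^m(\beta y^m)^*$, where $y=x^p(\alpha x^p)^*$.
\end{proof}

In continuous time the inner cycles are not needed.

\begin{corollary}\label{cor:ct}
Let $H(\zeta)=C(\zeta I-X)^{-1}B\neq0$, where $X$ is a Metzler matrix of size $N\geq2$ and $B,C\geq0$. Then $H$ has an expansion (\ref{eqn:expansion}) of dimension $N^{O(1)}$ in the polynomials $(\zeta-\alpha)^m-\beta$ with $\alpha\in\mathbb R$ and $\beta\geq0$.
\end{corollary}
\begin{proof}
Run the proof of Theorem~\ref{thm:main} on $A=X+\mu I$. As $\mu\to\infty$, every principal submatrix of $A$, divided by its spectral radius, tends to the identity. For large $\mu$ we can therefore take $p=1$ in every round, and each pole of (\ref{eqn:double}) is zero or as close to $1$ as we wish. In the proof of Proposition~\ref{prop:rooted}, $H_\omega$ then vanishes for $\omega\neq1$, so $Y_{1,0}$ is a positive multiple of the transfer function of $k^{00}$. Hence $k^{00}$ is itself $N^{O(1)}$-tame. Its initial terms are non-negative, and Proposition~\ref{prop:tame} realizes the rest by blocks with $p=1$. Finally, substitute $z=\zeta+\mu$.
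\end{proof}

\section{Third-order systems and other lower bounds}\label{sec:third}
We next show that nesting cannot be avoided. Call $\alpha I+F$ a \emph{shifted Markov matrix} if $\alpha\geq0$ and $F$ is a non-negative companion matrix. The Markov and compound realizations of \cite{source} are block triangular with diagonal blocks of this kind. So are the nested Markov realizations in which each block has $p=1$, $m=1$ or $\alpha=0$. Consider the third-order systems
\begin{equation}\label{eqn:example}
h_t=1+\re\lambda^t,\quad\lambda=-(1-\varepsilon+i\varepsilon),\quad0<\varepsilon<1,
\end{equation}
which have a single positive pole.

\begin{proposition}\label{prop:third}
The systems (\ref{eqn:example}) satisfy $N^\star\leq8$. For every $L$ and all sufficiently small $\varepsilon$, they have no positive realization that is block triangular with shifted Markov matrices of size at most $L$ on the diagonal.
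\end{proposition}
\begin{proof}
Let $P_n$ be the cyclic permutation matrix of size $n$. The stochastic matrix $A=((1-\varepsilon)I+\varepsilon P_4)\otimes P_2$ has an eigenvector $x$ for $\lambda$ with entries of modulus $1$ and $x_1=1$. With $B=\mathbf 1+\re x$ and $C=e_1^T$, it realizes (\ref{eqn:example}) positively.

Suppose that realizations of the excluded kind exist for a sequence $\varepsilon\to0$. The pole $\lambda$ is an eigenvalue of a strongly connected component that lies on a walk from the input to the output. As $h$ is bounded, this component has spectral radius at most $1$. It has more than one state, so it is again a shifted Markov matrix $\alpha I+F$. Thus $1-\varepsilon+\alpha\leq|\lambda-\alpha|\leq1-\alpha$, which gives $\alpha\leq\varepsilon/2$. The number $\zeta=(1-\alpha)/(\alpha-\lambda)$ is therefore non-real and tends to $1$. The characteristic equation of $F/(1-\alpha)$ gives
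\begin{equation}\label{eqn:char}
\sum_{k=1}^L(-1)^k\gamma_k\zeta^k=1,\quad\gamma_k\geq0,\quad\sum_{k=1}^L\gamma_k\leq1.
\end{equation}
Pass to a subsequence along which all $\gamma_k$ converge. By (\ref{eqn:char}), the limits vanish for odd $k$ and sum to $1$. Now take imaginary parts in (\ref{eqn:char}) and divide by $\im\zeta$. In the limit we get $\sum_{k\text{ even}}k\gamma_k=0$, a contradiction.
\end{proof}

In particular, neither the dimension found by the linear program of \cite{source} nor that of the compound realizations there is bounded by a function of $N^\star$. With nesting, some loss remains at higher orders.

\begin{proposition}\label{prop:square}
For every odd prime $N$ there is a transfer function with $N^\star=N$ and $N^\circ\geq N(N-1)/2$. Hence $c\geq2$ in Theorem~\ref{thm:main}.
\end{proposition}
\begin{proof}
Let $A$ be a circulant matrix close to $P_N$ whose first row has positive, algebraically independent entries. Its eigenvalues $\lambda_0,\dots,\lambda_{N-1}$ are the discrete Fourier transform of that row, so they are algebraically independent too. Here $\lambda_k$ is close to $e^{2\pi ik/N}$, and $\lambda_0$ is the spectral radius. The function $H=[(zI-A)^{-1}]_{11}=\frac1N\sum_k1/(z-\lambda_k)$ has $N^\star=N$.

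Consider an expansion (\ref{eqn:expansion}) with all $w_i>0$. The Markov parameters of each term lie between $0$ and $h_t$, so every block has radius at most $\lambda_0$. Every $\lambda_k$ is a root of some block. The roots of a block are algebraic over $\mathbb Q(\alpha,\beta)$, so they include at most two of the $\lambda_k$.

It remains to show that, when $A$ is close enough to $P_N$, a block containing some $\lambda_k$ with $k\neq0$ has degree at least $N$. Otherwise, taking limits gives a block with $pm<N$ and radius at most $1$ that vanishes at a primitive $N$th root of unity $\omega$. Then $|\omega^p-\alpha|=\beta^{1/m}\leq1-\alpha$. This forces $\omega^p=1$ if $\alpha>0$, and $\omega^{pm}=1$ if $\alpha=0$. Both are impossible.
\end{proof}

\section{Conclusion}\label{sec:conc}
Every strictly proper scalar discrete-time positive system is a series--parallel connection of nested cycles, whose dimension is at most a fixed power of the minimal positive realization dimension (Theorem~\ref{thm:main}). In continuous time, single feedback loops suffice (Corollary~\ref{cor:ct}). In discrete time, Markov blocks without nesting admit no bound in terms of $N^\star$, even when shifted (Proposition~\ref{prop:third}). The best exponent is at least two (Proposition~\ref{prop:square}), and we have not tried to optimize our upper bound for it. Determining this exponent, and choosing the blocks from the transfer function alone, are not addressed here.

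\begin{thebibliography}{99}
\bibitem{soittola} M. Soittola, ``Positive rational sequences,'' \emph{Theoret. Comput. Sci.}, vol. 2, 1976.
\bibitem{anderson} B. D. O. Anderson, M. Deistler, L. Farina, and L. Benvenuti, ``Nonnegative realization of a linear system with nonnegative impulse response,'' \emph{IEEE Trans. Circuits Syst. I}, vol. 43, 1996.
\bibitem{farina} L. Farina, ``On the existence of a positive realization,'' \emph{Systems Control Lett.}, vol. 28, 1996.
\bibitem{tutorial} L. Benvenuti and L. Farina, ``A tutorial on the positive realization problem,'' \emph{IEEE Trans. Automat. Control}, vol. 49, 2004.
\bibitem{liu} Z. Liu, ``The complexity of minimal positive realization,'' arXiv:2610.27962.
\bibitem{source} H. Taghavian and J. Sj\"olund, ``Minimal positive Markov realizations,'' arXiv:2502.21102.
\bibitem{berstel} J. Berstel and C. Reutenauer, \emph{Noncommutative Rational Series with Applications}. Cambridge Univ. Press, 2011.
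\bibitem{cjm} W. Czaja, P. Jaming, and M. Matolcsi, ``An efficient algorithm for positive realizations,'' \emph{Systems Control Lett.}, vol. 57, 2008.
\bibitem{mocanu} S. Mocanu and C. Commault, ``Sparse representations of phase-type distributions,'' \emph{Stoch. Models}, vol. 15, 1999.
\bibitem{horvath} I. Horv\'ath and M. Telek, ``A constructive proof of the phase-type characterization theorem,'' \emph{Stoch. Models}, vol. 31, 2015.
\bibitem{peralta} O. Peralta, ``Characterization of phase-type distributions by feedback Cox representations,'' arXiv:2612.42880.
\bibitem{cumani} A. Cumani, ``On the canonical representation of homogeneous Markov processes modelling failure-time distributions,'' \emph{Microelectron. Reliab.}, vol. 22, 1982.
\bibitem{hezhang} Q.-M. He and H. Zhang, ``Spectral polynomial algorithms for computing bi-diagonal representations for phase type distributions and matrix-exponential distributions,'' \emph{Stoch. Models}, vol. 22, 2006.
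\bibitem{chrobak} M. Chrobak, ``Finite automata and unary languages,'' \emph{Theoret. Comput. Sci.}, vol. 47, 1986.
\bibitem{almagor} S. Almagor, I. Jecker, F. Mazowiecki, \L. Orlikowski, D. Purser, and H. Sinclair-Banks, ``Representing one letter weighted automata over the tropical semiring,'' arXiv:2606.26038.
\bibitem{dd} N. Dmitriev and E. Dynkin, ``On characteristic roots of stochastic matrices,'' \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, vol. 10, 1946.
\bibitem{kellogg} R. B. Kellogg and A. B. Stephens, ``Complex eigenvalues of a non-negative matrix with a specified graph,'' \emph{Linear Algebra Appl.}, vol. 20, 1978.
\bibitem{ocinneide} C. A. O'Cinneide, ``Phase-type distributions: Open problems and a few properties,'' \emph{Stoch. Models}, vol. 15, 1999.
\bibitem{yao} R. Yao, ``A proof of the steepest increase conjecture of a phase-type density,'' \emph{Stoch. Models}, vol. 18, 2002.
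\bibitem{moment} Q.-M. He, G. Horv\'ath, I. Horv\'ath, and M. Telek, ``Moment bounds of PH distributions with infinite or finite support based on the steepest increase property,'' \emph{Adv. Appl. Probab.}, vol. 51, 2019.
\bibitem{borwein} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{nachtigall} K. Nachtigall, ``Powers of matrices over an extremal algebra with applications to periodic graphs,'' \emph{Math. Methods Oper. Res.}, vol. 46, 1997.
\end{thebibliography}
\end{document}
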